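\documentclass[a4paper,12pt,oneside]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Generic Converse of the Four Moment Principle in the Spiked Population Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the real spiked population model with finitely many spikes, all beyond the phase transition. The spiked coordinates have finite fourth moments and may depend on each other. The outlying sample eigenvalues form packs, and for given spikes and aspect ratio their joint limit law is known to depend only on a quadratic form built from fourth cumulants. We ask whether the law determines this form up to rotations of the spiked eigenspaces. For every choice of multiplicities, we prove that it does for all forms outside a proper algebraic set, and also when the spiked coordinates are independent. The proof shows as well that a generic centered Gaussian real symmetric matrix is determined, up to orthogonal conjugation, by the law of its eigenvalues. Exceptional forms do exist. When at least two outliers lie outside a largest pack, they are absent if and only if the spikes have at most one tie. For multiplicities $(k,1,1)$ with $k\geq3$, there are limit laws that come from exactly $2^{(k-1)(k-2)/2}$ inequivalent forms, and for $k\geq 6$ there are limit laws that come from a continuum of them.
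\end{abstract}

\section{Introduction}\label{sec1}

Let $x_1,\ldots,x_N$ be independent copies of a centered random vector $x\in\R^p$, and let
\[
S_N:=\frac1N\sum_{i=1}^Nx_ix_i^T
\]
be their sample covariance matrix. We want to know how much of the law of $x$ can be read from the fluctuations of the extreme eigenvalues of $S_N$. We work under the following assumptions.
\begin{itemize}
\item We have $x^T=(\xi^T,\eta^T)$, where $\xi\in\R^r$ and $\eta\in\R^{p-r}$ are independent. The entries of $\eta$ are i.i.d.\ from a fixed law with variance one and finite fourth moment.
\item The law of $\xi$ is fixed, $\E|\xi|^4<\infty$, and
\[
\mathrm{Cov}(\xi)=\widehat\Sigma=\diag\{\alpha_1I_{r_1},\ldots,\alpha_qI_{r_q}\},\qquad r_1+\cdots+r_q=r,
\]
with distinct $\alpha_j>0$. The coordinates of $\xi$ need not be independent.
\item As $N\to\infty$ we have $N/p=\gamma^2+o(N^{-1/2})$, where $\gamma>1$ and $|\alpha_j-1|>\gamma^{-1}$ for all $j$.
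\end{itemize}

This is a version of the spiked population model of Johnstone \cite{J}. Baik, Ben Arous and P\'ech\'e in \cite{BBP} found its phase transition, and Baik and Silverstein in \cite{BS} located the outliers: the spike $\alpha_j$ produces a \emph{pack} of $r_j$ sample eigenvalues near $\rho_j:=\alpha_j+\gamma^{-2}\alpha_j/(\alpha_j-1)$. Paul in \cite{Paul} obtained the fluctuations for real Gaussian data and simple spikes. Bai and Yao in \cite{BY} showed that in general a pack fluctuates like the spectrum of a Gaussian matrix. Shi in \cite{Shi}, and Wang, Su and Yao in \cite{WSY}, then computed the joint law of different packs, which can be dependent. This law involves only the first four moments of $\xi$, a fact that Shi calls the \emph{four moment principle}. Later work, including \cite{JB} and \cite{ZZPZ}, gives such limit theorems for much more general population covariances.

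All of these results pass from the moments to the limit law. Can one pass back? The difficulty is that a pack of size $k$ shows only the $k$ eigenvalues of a Gaussian matrix that is not rotation invariant, while there are $\binom{k+3}{4}$ fourth moments behind it. The closest result we know concerns conditions for two outliers to be asymptotically independent when the spikes are simple \cite[Section 3.2.2]{WSY}. In a different setting, Chen, Li, Li and Zhang in \cite{CLLZ} recover certain polynomial maps from the law of their value at a Gaussian vector, and Gr\"unbaum in \cite{Gr} showed that such recovery can fail. The results of \cite{CLLZ} need many more outputs than inputs, which is the reverse of our situation.

To make the question precise we recall the limit law. Let $\M$ be the space of real symmetric block diagonal matrices $A=A_1\oplus\cdots\oplus A_q$ with blocks of sizes $r_1,\ldots,r_q$, with the inner product $\langle A,B\rangle=\tr AB$. Put $\zeta=\widehat\Sigma^{-1/2}\xi$ and let $\kappa_{abcd}$ be the fourth cumulants of $\zeta$. The \emph{cumulant form} of $\xi$ is
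\begin{equation}\label{Qxi}
Q_\xi(A):=\sum_{a,b,c,d}\kappa_{abcd}A_{ab}A_{cd}=\Var(\zeta^TA\zeta)-2\tr A^2,\qquad A\in\M .
\end{equation}
It records those $\kappa_{abcd}$ for which $a,b$ share a block and $c,d$ share a block. When $q=1$ it records all of them. Put $d_j=1-\gamma^{-2}(\alpha_j-1)^{-2}$, and let $W$ be the centered Gaussian element of $\M$ with
\begin{equation}\label{W}
\Var\langle A,W\rangle=Q_\xi(A)+2\sum_{j=1}^qd_j^{-1}\tr A_j^2 .
\end{equation}
By \cite[Theorem 1.1]{Shi} (see also \cite[Theorems 2.3 and 3.2]{WSY}), the packs, centered at $\rho_j$ and multiplied by $\sqrt N$, converge jointly in law to
\begin{equation}\label{Z}
Z=(Z_1,\ldots,Z_q),\qquad Z_j=\alpha_jd_j\cdot(\text{ordered eigenvalues of }W_j).
\end{equation}
In the notation of \cite{Shi}, $G^{(j)}=\alpha_j\widetilde\omega_{jj}^{1/2}W_j$.

The group $K=O(r_1)\times\cdots\times O(r_q)$ acts on $\M$ by $A^O=OAO^T$ and on quadratic forms by $Q^O(A)=Q(A^O)$. Rotating $\xi$ by an element of $K$ does not move the sample eigenvalues. So the most that can be recovered is described by the following definition.

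\begin{definition}
Two quadratic forms $Q,Q'$ on $\M$ are \emph{equivalent} if $Q'=Q^O$ for some $O\in K$. We say that $Q_\xi$ is \emph{identifiable} if $Q_{\xi'}$ is equivalent to $Q_\xi$ for every centered $\xi'$ that has covariance $\widehat\Sigma$, has finite fourth moments, and gives the same law of $Z$ as $\xi$.
\end{definition}

We write $\cS$ for the linear space of all forms $\sum\kappa_{abcd}A_{ab}A_{cd}$ on $\M$ with $\kappa$ a fully symmetric real tensor. It is spanned by the forms $(v^TAv)^2$, $v\in\R^r$. The cumulant forms fill a neighborhood of $0$ in $\cS$, by Lemma \ref{realize} below. For any quadratic form $Q$ we let $L_Q$ be the symmetric operator with $Q(A)=\langle A,L_QA\rangle$, and we put $\|Q\|^2=\Tr L_Q^2$. Here $\Tr$ is the trace of an operator on $\M$.

The paper is arranged as follows. Subsections \ref{sec1.1} and \ref{sec1.2} state the results on uniqueness and non-uniqueness, and Sections \ref{sec2} and \ref{sec3} prove them. Section \ref{sec2} uses an algebraic theorem on generic quadratic forms, whose proof is independent of the other proofs and is postponed to Section \ref{sec4}. Section \ref{sec5} concludes.

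\subsection{Main results for uniqueness}\label{sec1.1}

\begin{theorem}\label{thm1}
For all multiplicities $r_1,\ldots,r_q$ there are a nonzero polynomial $\Delta$ on $\cS$ and an integer $l_0$, depending only on the multiplicities, such that the following holds whenever $\Delta(Q_\xi)\neq0$.
\begin{itemize}
\item The form $Q_\xi$ is identifiable.
\item There are $C,\epsilon>0$, depending on $Q_\xi$, $\gamma$ and $\widehat\Sigma$, with this property. If $\xi'$ has limit $Z'$, and all mixed moments of $Z$ and $Z'$ of order at most $l_0$ differ by at most $\delta\leq\epsilon$, then
\[
\min_{O\in K}\|Q_{\xi'}-Q_\xi^O\|\leq C\delta .
\]
\end{itemize}
\end{theorem}

\begin{remark}
No genericity is required of $\xi'$. The polynomial $\Delta$ is not explicit, but the proof shows that the number $\Delta(Q_\xi)$ is determined by the law of $Z$.
\end{remark}

Populations with independent coordinates are very special, and Theorem \ref{thm1} need not cover them. We treat them separately.

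\begin{theorem}\label{thm2}
If the coordinates of $\xi$ are independent, then $Q_\xi$ is identifiable, for all multiplicities.
\end{theorem}

The proof of Theorem \ref{thm1} also answers a question about Gaussian matrices with arbitrarily correlated entries.

\begin{theorem}\label{thm3}
For every $k$ there is a nonzero polynomial $\Delta_k$ on the space of all quadratic forms on real symmetric $k\times k$ matrices with the following property. Let $G,G'$ be centered Gaussian real symmetric $k\times k$ matrices whose ordered eigenvalues have the same joint law. If $\Delta_k$ does not vanish at the covariance form $A\mapsto\Var(\tr AG)$, then $G'$ has the law of $OGO^T$ for a deterministic orthogonal matrix $O$.
\end{theorem}

\subsection{Main results for non-uniqueness}\label{sec1.2}

Is an exceptional set really needed? The answer depends on the number $r-q$ of ties among the spikes.

\begin{theorem}\label{thm4}
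Let $k=\max_jr_j$.
\begin{itemize}
\item If $r-q\leq1$, then every $Q_\xi$ is identifiable.
\item If $r-q\geq2$ and $r-k\geq2$, then some $Q_\xi$ is not identifiable.
\end{itemize}
\end{theorem}

\begin{remark}
The only multiplicities left out are $(k)$ and $(k,1)$ with $k\geq3$. Theorems \ref{thm1} and \ref{thm2} apply to them, but we do not know whether every $Q_\xi$ is identifiable in these cases.
\end{remark}

\begin{theorem}\label{thm5}
Let the multiplicities be $(k,1,1)$ with $k\geq3$. There is a $\xi$ such that the cumulant forms giving the same law of $Z$ as $Q_\xi$ make up exactly
\[
2^{(k-1)(k-2)/2}
\]
equivalence classes. If $k\geq6$, there is also a $\xi$ for which they make up a continuum of classes.
\end{theorem}

\begin{remark}
In the examples for Theorem \ref{thm5}, each pack taken alone has the same limit law as for Gaussian data. The ambiguity lies entirely in the correlations between packs found in \cite{Shi}. The exact number comes from Vinnikov's classification of determinantal representations of plane curves \cite{Vi,PSV}.
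\end{remark}

\section{Uniqueness of the cumulant form}\label{sec2}

Inside an expectation, $O$ will always be Haar distributed on $K$. We call two real quadratic forms on $\M$ \emph{isospectral}, and write $Q\sim Q'$, if $Q(A^O)$ and $Q'(A^O)$ have the same law for every $A\in\M$. These variables are bounded, so $Q\sim Q'$ means that all the polynomials
\begin{equation}\label{MAl}
M_{A,l}(Q):=\E\,Q(A^O)^l,\qquad A\in\M,\quad l\geq1,
\end{equation}
take the same values at $Q$ and $Q'$. The relation is unchanged if both forms are multiplied by the same nonzero constant, or if the same $K$-invariant form is added to both.

\subsection{Properties of isospectral forms}

\begin{lemma}\label{criterion}
Two centered Gaussian elements of $\M$ have the same joint law of block spectra if and only if their covariance forms are isospectral. In particular, $\xi$ and $\xi'$ give the same law of $Z$ if and only if $Q_\xi\sim Q_{\xi'}$.
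\end{lemma}

\begin{proof}[Proof of Lemma \ref{criterion}]
Let $G$ have covariance form $V$ and be independent of $O$. The $K$-orbits in $\M$ are labelled by the block spectra. Hence the law of the block spectra of $G$ and the law of $O^TGO$ determine each other. The characteristic function of $O^TGO$ at $tA$ is $\E\exp(-t^2V(A^O)/2)$. As $t$ varies, this is the Laplace transform of $V(A^O)$, and the first claim follows. The second follows because the last term in (\ref{W}) is $K$-invariant.
\end{proof}

\begin{lemma}\label{projections}
If $Q\sim Q'$, then $L_Q$ and $L_{Q'}$ have the same characteristic polynomial. For each eigenvalue $c$, their eigenspaces $E_c$ and $E'_c$ meet the same $K$-orbits.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{projections}]
Let $\lambda$ be large and let $f$ be bounded, measurable and $K$-invariant. Averaging the integrand over $K$ shows that
\[
\int_\M f(A)\exp\Big(\tfrac12Q(A)-\tfrac\lambda2\tr A^2\Big)\,dA
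\]
does not change when $Q$ is replaced by $Q'$. With $f=1$ we get $\det(\lambda-L_Q)=\det(\lambda-L_{Q'})$. With general $f$ we see that the centered Gaussian elements with covariance operators $(\lambda-L_Q)^{-1}$ and $(\lambda-L_{Q'})^{-1}$ have the same law of block spectra. By Lemma \ref{criterion},
\[
\E\langle A^O,(\lambda-L_Q)^{-1}A^O\rangle^l=\E\langle A^O,(\lambda-L_{Q'})^{-1}A^O\rangle^l .
\]
This is an identity of rational functions of $\lambda$. Multiply it by $(\lambda-c)^l$ and let $\lambda\to c$. If $\Pi,\Pi'$ are the projections onto $E_c,E_c'$, we find that $\|\Pi A^O\|^2$ and $\|\Pi'A^O\|^2$ have the same law. The orbit of $A$ meets $E_c$ exactly when $\|A\|^2$ lies in the support of this law, and the same holds for $E'_c$.
\end{proof}

\subsection{Reconstruction of a regular form}\label{sec2.2}

Isospectral forms have the same maximum on each orbit,
\[
h_Q(A):=\max_{O\in K}Q(A^O).
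\]
We shall rebuild a generic $Q$ from $h_Q$. The graph of $h_Q$ determines the complex variety of all critical values of $Q$ on orbits, and the normalization of this variety is the variety of critical points. Recovering a map from its critical values in this way is an idea from singularity theory; see \cite{Wi}. Here it gives a linear map of $\M$, and we must show that this map is a rotation from $K$.

Let $\kk$ be the space of real antisymmetric block diagonal matrices. Put $n=\dim\M$, so that $\dim\kk=n-r$. A subscript $\C$ denotes complexification, and $\langle\cdot,\cdot\rangle$ is extended bilinearly. For $\Omega\in\kk$, the operator $D_\Omega A=[\Omega,A]$ is antisymmetric on $\M$. The derivative of $Q^{\exp(t\Omega)}$ at $t=0$ is the quadratic form
\begin{equation}\label{OmegaQ}
(\Omega Q)(A)=\langle A,[L_Q,D_\Omega]A\rangle=2\tr\big(\Omega[A,L_QA]\big).
\end{equation}
Since its operator is a commutator with $L_Q$,
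\begin{equation}\label{orth}
\Tr L_{\Omega Q}=0,\qquad \Tr(L_QL_{\Omega Q})=0 .
\end{equation}
Let $I_Q\subset\C[\M_\C]$ be the ideal generated by the forms $\Omega Q$, $\Omega\in\kk$. Its zero set is the cone
\[
X_Q:=\{A\in\M_\C:[A,L_QA]=0\}.
\]
Every maximizer of $Q$ on a $K$-orbit lies in $X_Q$. We encode the block spectra by the map
\[
\chi:\M_\C\to\C^r,\qquad \chi(A)=(\tr A_j^i)_{1\leq j\leq q,\ 1\leq i\leq r_j}.
\]
Note that $\chi(\M)$ has an interior point in $\R^r$.

\begin{definition}\label{regular}
A quadratic form $Q$ is \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] The ring $\C[\M_\C]/I_Q$ is an integrally closed domain of dimension $r$.
\item[(R2)] The only nilpotent matrix in $X_Q$ is $0$.
\item[(R3)] For $y$ outside a proper algebraic subset of $\C^r$, the function $Q$ is injective on $X_Q\cap\chi^{-1}(y)$.
\item[(R4)] The operator $L_Q$ has $n$ distinct eigenvalues.
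\end{itemize}
\end{definition}

Regularity is preserved by $K$, and Theorem \ref{generic} will show that it is generic. By (R1) and the Nullstellensatz, $I_Q$ is the full ideal of $X_Q$. As it is generated by quadrics, a real regular $Q$ satisfies
\begin{equation}\label{low}
\begin{gathered}
\text{no nonzero linear form vanishes on $X_Q$, and}\\
\text{each real quadratic form vanishing on $X_Q$ is $\Omega Q$ for some $\Omega\in\kk$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{rebuild}
If $Q,Q'$ are real regular forms and $h_Q=h_{Q'}$, then $Q$ and $Q'$ are equivalent.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{rebuild}]
Write $L=L_Q$ and $L'=L_{Q'}$.

\emph{Step 1: a linear map between the critical varieties.} Consider $\pi_Q=(\chi,Q):X_Q\to\C^{r+1}$. The components of $\chi$ are homogeneous, and by (R2) their only common zero on $X_Q$ is $0$. So $\pi_Q$ is a finite morphism, and its image $H_Q$ is closed and irreducible of dimension $r$. By (R3), $\pi_Q$ is generically injective, hence birational onto $H_Q$. By (R1) it is therefore the normalization of $H_Q$.

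The variety $H_Q$ contains the set $\{(\chi(A),h_Q(A)):A\in\M\}$, whose projection to $\C^r$ is Zariski dense. So $H_Q$ is the Zariski closure of this set, and $H_Q=H_{Q'}$. By uniqueness of the normalization, there is exactly one isomorphism $\phi:X_Q\to X_{Q'}$ with $\pi_{Q'}\circ\phi=\pi_Q$.

For $t\in\C\setminus\{0\}$, the map $A\mapsto t^{-1}\phi(tA)$ has the same property, so it equals $\phi$. Thus $\phi$ is homogeneous of degree one and is the restriction of a linear map $T$ of $\M_\C$. By (\ref{low}) both $X_Q$ and $X_{Q'}$ span $\M_\C$, so $T$ is unique and invertible. The map $A\mapsto\overline{\phi(\overline A)}$ also equals $\phi$, so $T$ is real. We have obtained
\begin{equation}\label{T}
TX_Q=X_{Q'},\qquad \chi(TA)=\chi(A)\ \text{ and }\ Q'(TA)=Q(A)\quad\text{for }A\in X_Q .
\end{equation}
The same holds for $T^{-1}$ with $Q$ and $Q'$ exchanged.

\emph{Step 2: $T$ is an isometry.} Since $\tr A^2$ is a function of $\chi(A)$, the form $\tr(TA)^2-\tr A^2$ vanishes on $X_Q$. By (\ref{low}) and (\ref{orth}), $\Tr(T^*T-I)=0$. So the singular values of $T$ satisfy $\sum_{i=1}^ns_i^2=n$. The same argument for $T^{-1}$ gives $\sum_is_i^{-2}=n$. Therefore $\sum_i(s_i-s_i^{-1})^2=0$, and $T$ is orthogonal.

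\emph{Step 3: $Q'\circ T=Q$.} The difference $Q'\circ T-Q$ vanishes on $X_Q$. By (\ref{low}), (\ref{orth}) and Step 2,
\[
\|Q'\|^2=\|Q'\circ T\|^2=\|Q\|^2+\|Q'\circ T-Q\|^2 .
\]
By symmetry $\|Q\|\geq\|Q'\|$ as well. Hence $Q'\circ T=Q$, that is, $T^*L'T=L$.

\emph{Step 4: $T$ preserves block spectra.} Let $\Omega'\in\kk$. The form $(\Omega'Q')\circ T$ vanishes on $X_Q$, so there is $\Omega\in\kk$ with
\[
[L,D_\Omega]=T^*[L',D_{\Omega'}]T=[L,T^*D_{\Omega'}T].
\]
The antisymmetric operator $T^*D_{\Omega'}T-D_\Omega$ thus commutes with $L$. By (R4) it is diagonal in an orthonormal eigenbasis of $L$, so it is zero.

Now take any $B\in\M$, and let $B_*\in X_{Q'}$ maximize $Q'$ on the orbit of $B$. Every symmetric matrix commutes with a reflection, so the identity component $\exp\kk$ of $K$ is transitive on this orbit. Hence $B=\exp(D_{\Omega'})B_*$ for some $\Omega'$, and then $T^{-1}B=\exp(D_\Omega)T^{-1}B_*$. By (\ref{T}),
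\[
\chi(T^{-1}B)=\chi(T^{-1}B_*)=\chi(B_*)=\chi(B).
\]

\emph{Step 5: $T$ comes from $K$.} This is a classical fact going back to Frobenius, and we include the short argument. By Step 4, $T$ maps each block of $\M$ to itself, so we may work in one block. The matrices $T(e_ae_a^T)$ are mutually orthogonal projections of rank one. After composing $T$ with a conjugation we may assume that it fixes each $e_ae_a^T$. Being an isometry, $T$ then preserves diagonal entries. So for each $v$ we have $T(vv^T)=ww^T$ with $w_a^2=v_a^2$ for all $a$. Taking $v=e_a+e_b$ shows that $T$ multiplies $e_ae_b^T+e_be_a^T$ by a sign $\varepsilon_{ab}$. Taking $v=(1,\ldots,1)^T$ gives $\varepsilon_{ab}=w_aw_b$ with $w_a=\pm1$. So $T$ is conjugation by $\diag(w)$. Together with Step 3, this proves the lemma.
\end{proof}

\subsection{The polynomial $\Delta$ and finishing the proof}

Lemma \ref{rebuild} compares two regular forms. We still have to exclude an irregular $Q'$, and for this we use an infinitesimal version of the lemma.

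\begin{lemma}\label{kernel}
Let $Q$ be real and regular, and let $P$ be a real quadratic form. If every $M_{A,l}$ has derivative zero at $Q$ in the direction $P$, then $P=\Omega Q$ for some $\Omega\in\kk$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{kernel}]
The hypothesis says that $\E[Q(A^O)^lP(A^O)]=0$ for all $l\geq0$. Hence
\[
\frac{\E[e^{tQ(A^O)}P(A^O)]}{\E[e^{tQ(A^O)}]}=0\qquad\text{for all }t .
\]
If $\chi(A)$ avoids the exceptional set in (R3), then $Q$ has a unique maximizer $A_*$ on the orbit of $A$. Letting $t\to\infty$ gives $P(A_*)=0$. The points $A_*$ lie in $X_Q$, and their images under $\chi$ are Zariski dense in $\C^r$. Since $X_Q$ is irreducible of dimension $r$, they are Zariski dense in $X_Q$. So $P$ vanishes on $X_Q$, and (\ref{low}) applies.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm3}]
Let $\V$ be either $\cS$ or the space of all real quadratic forms on $\M$. Both are $K$-invariant. By Theorem \ref{generic} there is a nonzero polynomial $F_0$ on $\V_\C$ that vanishes at all irregular forms. Then $F(Q):=\E|F_0(Q^O)|^2$ is a nonzero, real, $K$-invariant polynomial on $\V$ with the same property.

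By the Hilbert basis theorem, the ideal generated by the polynomials $M_{A,l}(Q)-M_{A,l}(Q')$ on $\V\times\V$ is generated by finitely many of them. Let these come from $M_1,\ldots,M_t$, and put $M=(M_1,\ldots,M_t)$. Then $Q\sim Q'$ if and only if $M(Q)=M(Q')$. Differentiating at $Q'=Q$ shows also that, at every point, each $dM_{A,l}$ is a linear combination of $dM_1,\ldots,dM_t$.

Since $F$ is invariant, $dF$ vanishes at $Q$ in all directions $\Omega Q$. By Lemma \ref{kernel}, $dF$ is therefore a linear combination of $dM_1,\ldots,dM_t$ at every regular $Q$. The transcendence degree of a family of polynomials is the generic rank of its Jacobian, so $F$ is algebraic over the field $\R(M_1,\ldots,M_t)$. Clearing denominators in its minimal polynomial gives an identity on $\V$,
\[
\Delta+c_1F+\cdots+c_eF^e=0,\qquad \Delta,c_1,\ldots,c_e\in\R[M_1,\ldots,M_t],
\]
in which $\Delta\neq0$ because $F\neq0$.

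Suppose that $\Delta(Q)\neq0$ and that $Q'\in\V$ is isospectral to $Q$. Then $\Delta(Q')=\Delta(Q)\neq0$, so $F$ vanishes at neither form, and both are regular. By Lemma \ref{rebuild} they are equivalent. In view of Lemma \ref{criterion}, the choice $\V=\cS$ proves the first part of Theorem \ref{thm1}. The other choice, with $q=1$ and $r=k$, proves Theorem \ref{thm3}.

For the second part of Theorem \ref{thm1}, enlarge the list $M$ so that its entries span all the quadratic polynomials $M_{A,2}$. The average of $M_{A,2}(Q)$ over a standard Gaussian $A$ is positive definite in $Q$, so $M$ is now a proper map. Fix $Q$ with $\Delta(Q)\neq0$. We claim that
\begin{equation}\label{lip}
\min_{O\in K}\|Q'-Q^O\|\leq C|M(Q')-M(Q)|
\end{equation}
for some $C$, whenever $|M(Q')-M(Q)|$ is small enough.

If not, there are forms $Q_i$ at distances $\delta_i>0$ from the orbit of $Q$ with $M(Q_i)\to M(Q)$ and $|M(Q_i)-M(Q)|/\delta_i\to0$. After rotating $Q_i$ we may assume $\|Q_i-Q\|=\delta_i$, and then $Q_i-Q$ is orthogonal to every $\Omega Q$. The sequence $Q_i$ is bounded. Its limit points are isospectral to $Q$, hence equivalent to $Q$, so $\delta_i\to0$. Any limit point of $(Q_i-Q)/\delta_i$ is then a unit vector that is orthogonal to every $\Omega Q$ and is annihilated by $dM$ at $Q$. This contradicts Lemma \ref{kernel} and proves (\ref{lip}).

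Finally, take $O$ independent of $W$. By (\ref{W}),
\[
\E\langle A^O,W\rangle^{2l}=(2l-1)!!\ \E\Big(Q_\xi(A^O)+2\sum_jd_j^{-1}\tr A_j^2\Big)^l .
\]
Averaging first over $O$ turns the left side into the expectation of a polynomial of degree $2l$ in $Z$. By induction on $l$, $M_{A,l}(Q_\xi)$ is a fixed linear combination of the moments of $Z$ of order at most $2l$. So (\ref{lip}) gives the stated bound, with $l_0$ equal to twice the largest degree in $M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Independent coordinates give $Q(A)=\sum_ac_aA_{aa}^2$ with $c_a=\E\zeta_a^4-3$. Let $Q'\in\cS$ be isospectral to $Q$. The restrictions of $Q$ and $Q'$ to each block are isospectral too. By Lemma \ref{projections}, the two forms have the same norm, and so do their restrictions to each block. Since $Q$ has no terms coupling different blocks, neither has $Q'$. We may therefore assume $q=1$.

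Let $c\neq0$ be an eigenvalue of $L_Q$, of multiplicity $m$. Then $E_c$ is spanned by the $m$ matrices $e_ae_a^T$ with $c_a=c$. By Lemma \ref{projections}, the space $E'_c$ has dimension $m$, all its elements have rank at most $m$, and it contains the orthogonal projection $P_c$ onto some $m$-dimensional subspace $U_c\subset\R^r$.

Write $B\in E_c'$ in blocks with respect to $U_c\oplus U_c^\perp$. As $P_c+sB$ has rank at most $m$, its Schur complement vanishes for small $s$:
\[
sB_{22}-s^2B_{12}^T(I+sB_{11})^{-1}B_{12}=0 .
\]
Hence $B_{22}=0$ and $B_{12}=0$, so every element of $E_c'$ is supported on $U_c$. For distinct nonzero eigenvalues $c,c'$ we have $\tr P_cP_{c'}=0$, so the spaces $U_c$ are mutually orthogonal.

Let $B_1,\ldots,B_m$ be an orthonormal basis of $E'_c$, and put $\tau=\sum_iB_i\otimes B_i$. The restriction to $U_c$ of the tensor of $Q'$ is $c\tau$, so $\tau$ is fully symmetric. Using this symmetry and $P_c\in E_c'$, we compute in an orthonormal basis of $U_c$ that
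\begin{align*}
\sum_{i,j}\tr B_i^2B_j^2&=\sum_{a,b,e,f}\tau_{abbe}\tau_{effa}=\sum_{a,e}\Big(\sum_b\tau_{aebb}\Big)^2=\|P_c\|^2=m,\\
\sum_{i,j}\tr (B_iB_j)^2&=\sum_{a,b,e,f}\tau_{abef}\tau_{befa}=\sum_{a,b,e,f}\tau_{abef}^2=m .
\end{align*}
Twice the difference of the left sides is the sum of the squared Frobenius norms of the commutators $[B_i,B_j]$. So the $B_i$ commute, and they are diagonal in a common orthonormal basis of $U_c$. Since $\dim E'_c=\dim U_c$, the space $E_c'$ consists of all such diagonal matrices. Doing this for every $c\neq0$ and completing the basis, we obtain $Q'(A)=\sum_ac_a(u_a^TAu_a)^2$ with $u_1,\ldots,u_r$ orthonormal. Thus $Q'$ is equivalent to $Q$, and Lemma \ref{criterion} completes the proof. \qed

\section{Non-uniqueness of the cumulant form}\label{sec3}

We first check that small forms come from actual populations.

\begin{lemma}\label{realize}
A quadratic form on $\M$ lies in $\cS$ if its restriction to each block is given by a fully symmetric tensor. Every sufficiently small $Q\in\cS$ equals $Q_\xi$ for some centered $\xi$ with covariance $\widehat\Sigma$ and all moments finite.
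\end{lemma}

\begin{proof}[Proof of Lemma \ref{realize}]
Let $a,b$ lie in one block and $c,d$ in another. The symmetric tensor supported on the permutations of $(a,b,c,d)$ gives a nonzero multiple of $A_{ab}A_{cd}$, since the other pairings vanish on $\M$. So $\cS$ contains all terms coupling different blocks, which proves the first claim.

For the second, let $\varphi$ be the standard Gaussian density on $\R^r$. Consider $\varphi(v)(1+g(v)\mathbf 1_{|v|\leq1})$ with $g$ a polynomial of degree at most $4$. The Gram matrix of the monomials of degree at most $4$ for the weight $\varphi\mathbf 1_{|v|\leq1}$ is invertible. So we can choose $g$, linearly in $\kappa$, to keep the moments of order at most $3$ and to add $\kappa$ to the fourth moments. For small $\kappa$ the result is a probability density, which we take as the law of $\zeta$.
\end{proof}

By Lemmas \ref{criterion} and \ref{realize}, it is enough to construct bounded families of isospectral forms in $\cS$ and then multiply them by a small constant.

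\subsection{Proof of Theorem \ref{thm4}}

On a block of size two we use the coordinates
\begin{equation}\label{two}
A_j=\begin{pmatrix}t_j+z_1&z_2\\z_2&t_j-z_1\end{pmatrix}.
\end{equation}
Conjugation by $O(2)$ fixes $t_j$ and acts on $z\in\R^2$ through the whole group $O(2)$.

\emph{At most one tie.} If $r=q$, then $K$ acts trivially on $\M$, and isospectral forms are equal. Let $r=q+1$. Then $A$ is described by $t\in\R^q$ and $z\in\R^2$, and
\[
Q(A)=Q_0(t)+2b(t)^Tz+z^T\Phi z
\]
with $b$ linear and $\Phi$ symmetric. For large $\lambda$, the isospectral class of $Q$ determines
\[
\int_{\R^2}e^{-Q(t,z)-\lambda|z|^2}dz=\frac{\pi}{\sqrt{\det(\lambda+\Phi)}}\exp\Big(-Q_0(t)+b(t)^T(\lambda+\Phi)^{-1}b(t)\Big).
\]
Setting $t=0$ gives the eigenvalues of $\Phi$. The exponent is a rational function of $\lambda$. Its value at infinity gives $Q_0$, and its residues give the forms $|\Pi b(t)|^2$ for the spectral projections $\Pi$ of $\Phi$. Two linear maps into Euclidean spaces of equal dimension that induce the same quadratic form differ by an isometry. Applying this to each eigenspace, we see that $(\Phi,b)$ is determined up to $O(2)$, as required.

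\emph{A pack of size $k\geq3$, with $r-k\geq2$.} Number the blocks so that $r_1=k$. Choose two linearly independent linear forms $\ell_1,\ell_2$ in the remaining blocks. For a pair $C=(C_1,C_2)$ of symmetric $k\times k$ matrices, write $C(u)=u_1C_1+u_2C_2$ and define
\begin{equation}\label{QC}
Q_C(A)=\ell_1(A)\tr(C_1A_1)+\ell_2(A)\tr(C_2A_1).
\end{equation}
This form vanishes on each block, so it lies in $\cS$. Given the rotations of the other blocks, $Q_C(A^O)$ equals $\tr(C(u)O_1A_1O_1^T)$ for a fixed $u$. The law of this variable depends on $C(u)$ only through its spectrum. Therefore
\begin{equation}\label{pencil}
Q_C\sim Q_{C'}\quad\text{if $C(u)$ and $C'(u)$ have the same spectrum for all }u\in\R^2 .
\end{equation}
Pencils with equal spectra are used in a similar way to build isospectral Riemannian metrics \cite{GW}. Take
\begin{equation}\label{example}
C(u)=\begin{pmatrix}u_1&u_2&0\\u_2&-u_1&0\\0&0&0\end{pmatrix},\qquad
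C'(u)=\begin{pmatrix}0&0&u_1\\0&0&u_2\\u_1&u_2&0\end{pmatrix},
\end{equation}
padded with zeros to size $k$. Both have eigenvalues $|u|,-|u|,0,\ldots,0$. An equivalence between $Q_C$ and $Q_{C'}$ would conjugate the span of $C_1,C_2$ to the span of $C_1',C_2'$. This is impossible, because their common kernels have dimensions $k-2$ and $k-3$.

\emph{Two packs of size two.} This is the remaining case. Let $z$ and $w$ be the coordinates (\ref{two}) of the traceless parts of these two blocks, and put
\[
Q_B(A)=z_1^2-z_2^2+w_1^2-w_2^2+2z^TBw .
\]
Each of $t_j\pm z_1$ and $t_j\pm z_2$ has the form $v^TAv$, and
\[
2(z_1^2-z_2^2)=(t_j+z_1)^2+(t_j-z_1)^2-(t_j+z_2)^2-(t_j-z_2)^2 .
\]
So $Q_B\in\cS$. Take
\[
B=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad B'=\begin{pmatrix}\sqrt2&0\\0&\sqrt2\end{pmatrix}.
\]
The rank of $B$ is invariant under $K$, so $Q_B$ and $Q_{B'}$ are not equivalent. On the other hand, the determinants of the two forms on $\R^4$ obtained by adding $\lambda|z|^2+\mu|w|^2$ are the two sides of the identity
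\[
(\lambda^2-1)(\mu^2-1)-4\lambda\mu=\big((\lambda+1)(\mu+1)-2\big)\big((\lambda-1)(\mu-1)-2\big).
\]
By scaling, for each real $s$ and all large $\lambda,\mu$, the integral of $\exp(-sQ_B-\lambda|z|^2-\mu|w|^2)$ over $\R^4$ is the same for $B$ and $B'$. Up to a constant, this integral is the Laplace transform, in the variables $|z|^2$ and $|w|^2$, of the orbit average $\E\exp(-sQ_B(A^O))$. These continuous averages therefore agree, and $Q_B\sim Q_{B'}$. \qed

\begin{remark}
With $u$ a standard Gaussian vector, (\ref{example}) shows that Theorem \ref{thm3} needs an exceptional set for every $k\geq3$. The argument for at most one tie applies to all quadratic forms, so no exceptional set is needed for $k\leq2$.
\end{remark}

\subsection{Proof of Theorem \ref{thm5}}

Let $\ell_1,\ell_2$ in (\ref{QC}) be the two scalar blocks of $A$. They are $K$-invariant, so $Q_C$ and $Q_{C'}$ are equivalent exactly when the pairs $C$ and $C'$ are conjugate under $O(k)$.

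We determine the whole isospectral class of $Q_C$. Let $Q'\sim Q_C$. Then $Q'$ vanishes when $A_1=0$ and when $\ell_1=\ell_2=0$, so $Q'=Q_{C'}$ for some pair $C'$. Let $A_1$ be a projection of rank $i$ and let the scalar blocks be $u_1,u_2$. Then $h_{Q_C}(A)$ is the sum of the $i$ largest eigenvalues of $C(u)$. So $C(u)$ and $C'(u)$ have the same spectrum. Together with (\ref{pencil}), this shows that the class of $Q_C$ consists of those $Q_{C'}$ with
\begin{equation}\label{det}
\det(u_0I+u_1C_1'+u_2C_2')=\det(u_0I+u_1C_1+u_2C_2)=:f(u_0,u_1,u_2).
\end{equation}

We now use the count of real definite determinantal representations, due to Vinnikov \cite{Vi} and to Plaumann, Sturmfels and Vinzant \cite[Section 1 and Theorems 2.1, 4.2]{PSV}. With the coefficient of $u_0$ normalized to be $I$, it reads as follows. \emph{If the complex projective curve $f=0$ is smooth, then the real symmetric pairs $C'$ satisfying (\ref{det}) form exactly $2^g$ classes under orthogonal conjugation, where $g=(k-1)(k-2)/2$.} The curve is smooth for a generic pair $C$, which proves the first statement.

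For the second, let $I$ be the $2\times2$ identity and $J$ the rotation by a right angle. For $0\leq\theta\leq\pi/4$ put
\[
R_\theta(u)=\begin{pmatrix}\cos\theta\,(u_1I+u_2J)\\ \sin\theta\,(u_1I-u_2J)\end{pmatrix}\in\R^{4\times2},\qquad
C^\theta(u)=\begin{pmatrix}0&R_\theta(u)^T\\R_\theta(u)&0\end{pmatrix},
\]
padded with zeros to size $k$. Since $R_\theta(u)^TR_\theta(u)=|u|^2I$, the spectrum of $C^\theta(u)$ does not depend on $\theta$. By (\ref{pencil}) all the forms $Q_{C^\theta}$ are isospectral. But
\[
(C_1^\theta)^2+(C_2^\theta)^2=\diag\{2I,\ 2\cos^2\theta\,I,\ 2\sin^2\theta\,I,\ 0\},
\]
and the spectrum of this matrix determines $\theta$. So no two of these forms are equivalent. \qed

\section{Proof of generic regularity}\label{sec4}

This section is purely algebraic. A statement holds for \emph{generic} $Q$ if it holds outside a proper algebraic subset, and all dimensions are complex dimensions of constructible sets.

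\begin{theorem}\label{generic}
Let $\V$ be a linear space of real quadratic forms on $\M$ that contains $\cS$. Then a generic $Q\in\V_\C$ is regular in the sense of Definition \ref{regular}.
\end{theorem}

The first lemma explains why the full symmetry of cumulant tensors is no obstacle.

\begin{lemma}\label{enough}
For each nonzero $A\in\M_\C$, the linear map $Q\mapsto L_QA$ sends $\V_\C$ onto $\M_\C$. If $P(A)=P(A')$ for all $P\in\V_\C$, then $A'=\pm A$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{enough}]
The space $\V$ contains the forms $(v^TAv)^2$. If $B$ is orthogonal to the image of the map, then $(v^TAv)(v^TBv)=0$ for all $v$. The ring of polynomials in $v$ is a domain, so $B=0$. In the same way, $(v^TAv)^2=(v^TA'v)^2$ for all $v$ forces $A'=\pm A$.
\end{proof}

Next we need dimension bounds for commuting symmetric matrices. They belong to the known theory of this commuting variety, due to Brennan, Pinto and Vasconcelos \cite{BPV} and Panyushev \cite{Pan}; we give a direct proof. We use the fact that similar complex symmetric matrices are similar by a complex orthogonal matrix \cite[Chapter XI]{Ga}. It implies that each fiber of $\chi$ is a finite union of orbits of $K_\C=\prod_jO(r_j,\C)$, and is a single orbit when every block has distinct eigenvalues.

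\begin{lemma}\label{commuting}
Let $\mathcal C=\{(A,B)\in\M_\C^2:[A,B]=0\}$. Let $\mathcal C_{\rm nil}$ be the subset where $A$ is nilpotent. Let $\mathcal C_{\rm deg}$ be the subset where the differential of the commutator map $\M_\C^2\to\kk_\C$ is not surjective. Then
\[
\dim\mathcal C\leq n+r,\qquad\dim\mathcal C_{\rm nil}\leq n,\qquad\dim\mathcal C_{\rm deg}\leq n+r-2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{commuting}]
Let $\nu(A)$ be the sum over the blocks of their numbers of distinct eigenvalues. Let $e(A)=\dim[\kk_\C,A]$ be the dimension of the orbit of $A$. The matrices with given $\nu$ and $e$ form a set of dimension at most $\nu+e$, because $\chi$ maps it into a set of dimension $\nu$ with fibers of dimension $e$. A matrix $B$ commutes with $A$ if and only if it is orthogonal to $[\kk_\C,A]$, so such $B$ form a space of dimension $n-e$. Hence the part of $\mathcal C$ with $\nu(A)=\nu$ has dimension at most $n+\nu$. This gives the first bound. The same count over the single fiber $\chi^{-1}(0)$ gives the second.

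The differential at $(A,B)$ fails to be surjective if and only if some nonzero $\Omega\in\kk_\C$ commutes with both $A$ and $B$. This cannot happen if every block of $A$ has just one Jordan block for each eigenvalue. Indeed, $\Omega_j$ is then a polynomial in $A_j$, so it is symmetric and hence zero. The same applies to $B$. Thus $\mathcal C_{\rm deg}$ has no points with $\nu(A)=r$, and at its points with $\nu(A)=r-1$ the matrix $A$ is diagonalizable. Such an $A$ is conjugate under $K_\C$ to a diagonal matrix, so it commutes with some $B\in\M_\C$ with distinct eigenvalues. The $B$ with $(A,B)\in\mathcal C_{\rm deg}$ therefore form a proper algebraic subset of the space of $B$ commuting with $A$. So this part of $\mathcal C_{\rm deg}$ has dimension at most $n+r-2$, as does the part with $\nu(A)\leq r-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
For $r=1$ every form is regular, so let $r\geq2$. We check the four properties in turn.

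\emph{Properties (R1) and (R2).} Put $\sigma=\dim\V_\C$. By Lemma \ref{enough}, the map
\[
\Psi:(\M_\C\setminus\{0\})\times\V_\C\to(\M_\C\setminus\{0\})\times\M_\C,\qquad\Psi(A,Q)=(A,L_QA),
\]
is a submersion with fibers of dimension $\sigma-n$. If a constructible set $Y$ has dimension at most $n+i$, then $\Psi^{-1}(Y)$ has dimension at most $\sigma+i$. Its fiber over a generic $Q$ then has dimension at most $i$. We apply this to the three sets in Lemma \ref{commuting}.

First, $\dim X_Q\leq r$ for generic $Q$. Second, $X_Q$ contains only finitely many nonzero nilpotent matrices. Since their set is invariant under scaling, it is empty, and this is (R2). Third, the set
\[
X_Q^{\rm deg}=\{0\}\cup\{A:(A,L_QA)\in\mathcal C_{\rm deg}\}
\]
has dimension at most $r-2$.

The map $(A,Q)\mapsto[A,L_QA]\in\kk_\C$ is a submersion at every point of $\Psi^{-1}(\mathcal C\setminus\mathcal C_{\rm deg})$, so this set is a smooth variety. By generic smoothness, a generic $Q$ is a regular value of its projection to $\V_\C$. For such $Q$, the map $A\mapsto[A,L_QA]$ is a submersion at every point of $X_Q\setminus X_Q^{\rm deg}$.

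Now $I_Q$ has $n-r$ generators, and its zero set has dimension at most $r$. So $\C[\M_\C]/I_Q$ is a complete intersection of dimension $r$, and in particular it is Cohen--Macaulay. By the previous paragraph it is regular outside a set of codimension two. Serre's criterion \cite[Theorem 18.15]{Ei} shows that it is a finite product of integrally closed domains. It is graded with degree zero part $\C$, so there is only one factor. This is (R1).

\emph{Property (R3).} Let $\mathcal B\subset\V_\C\times\C^r$ be the constructible set of pairs $(Q,y)$ for which $Q$ is not injective on $X_Q\cap\chi^{-1}(y)$. Fix $y$ such that the matrices in $\chi^{-1}(y)$ have distinct eigenvalues and nonzero trace; this holds for generic $y$. Then $\chi^{-1}(y)$ is one orbit, and $X_Q\cap\chi^{-1}(y)$ is the set of critical points of $Q$ on it.

Suppose that the slice $\{Q:(Q,y)\in\mathcal B\}$ is Zariski dense. Consider the variety of triples $(Q,A,A')$ in which $A\neq A'$ are critical points of $Q$ on this orbit with equal values. It dominates $\V_\C$, so by generic smoothness it has a holomorphic section $Q\mapsto(Q,A(Q),A'(Q))$ over some open set. Differentiate the identity
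\[
Q(A(Q))=Q(A'(Q))
\]
in a direction $P\in\V_\C$. The terms coming from the motion of $A$ and $A'$ vanish, as both are critical points. What remains is $P(A)=P(A')$. By Lemma \ref{enough}, $A'=-A$, which is impossible because $\tr A'=\tr A\neq0$.

So $\mathcal B$ has empty interior, and it lies in the zero set of a nonzero polynomial $g(Q,y)$. Property (R3) holds whenever $g(Q,\cdot)$ is not identically zero.

\emph{Property (R4).} This is the nonvanishing of a discriminant, so one example in $\cS$ is enough. Take
\[
Q(A)=\sum_{a=1}^ra\,A_{aa}^2+\sum_{a<b}c_{ab}\,(2A_{ab}^2+A_{aa}A_{bb}),
\]
where the second sum runs over pairs in the same block. This form comes from the symmetric tensor with $\kappa_{aaaa}=a$ and $\kappa_{aabb}=c_{ab}/2$. The eigenvalues of $L_Q$ are the numbers $c_{ab}$, together with $r$ numbers that tend to $1,\ldots,r$ as the $c_{ab}$ tend to zero. They are distinct when the $c_{ab}$ are small and distinct.
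\end{proof}

\section{Conclusion}\label{sec5}

The four moment principle says that the limit law of the packs is a function of the cumulant form. We showed that, up to rotations of the spiked eigenspaces, this function can be inverted at generic forms and at the forms of independent coordinates. At generic forms, finitely many moments of the limit suffice and the inversion is stable. The same argument recovers a generic centered Gaussian symmetric matrix from the law of its eigenvalues.

We also showed that the inversion can fail. The correlations between a pack and two simple outliers can encode a symmetric determinantal representation of a plane curve, of which the eigenvalues retain only the curve. Whether exceptional forms exist is now settled for all multiplicities except $(k)$ and $(k,1)$ with $k\geq3$, where it remains open.

\begin{thebibliography}{99}

\bibitem{BY} \textsc{Z. D. Bai, J. F. Yao}, \textit{Central limit theorems for eigenvalues in a spiked population model}, Ann. Inst. H. Poincar\'e Probab. Statist. 44 (3) 447--474, 2008.

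\bibitem{BBP} \textsc{J. Baik, G. Ben Arous, S. P\'ech\'e}, \textit{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. 33 (5) 1643--1697, 2005.

\bibitem{BS} \textsc{J. Baik, J. W. Silverstein}, \textit{Eigenvalues of large sample covariance matrices of spiked population models}, J. Multivariate Anal. 97 1382--1408, 2006.

\bibitem{BPV} \textsc{J. P. Brennan, M. V. Pinto, W. V. Vasconcelos}, \textit{The Jacobian module of a Lie algebra}, Trans. Amer. Math. Soc. 321 183--196, 1990.

\bibitem{CLLZ} \textsc{S. Chen, J. Li, Y. Li, A. R. Zhang}, \textit{Learning polynomial transformations}, arXiv:2204.04209, 2022.

\bibitem{Ei} \textsc{D. Eisenbud}, \textit{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

\bibitem{Ga} \textsc{F. R. Gantmacher}, \textit{The Theory of Matrices}, Vol. 2, Chelsea, 1959.

\bibitem{GW} \textsc{C. S. Gordon, E. N. Wilson}, \textit{Continuous families of isospectral Riemannian metrics which are not locally isometric}, J. Differential Geom. 47 504--529, 1997.

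\bibitem{Gr} \textsc{F. A. Gr\"unbaum}, \textit{Cubic forms in Gaussian variables}, Illinois J. Math. 19, 1975.

\bibitem{JB} \textsc{D. Jiang, Z. D. Bai}, \textit{Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices}, Bernoulli 27 (1) 274--294, 2021.

\bibitem{J} \textsc{I. M. Johnstone}, \textit{On the distribution of the largest eigenvalue in principal components analysis}, Ann. Statist. 29 (2) 295--327, 2001.

\bibitem{Pan} \textsc{D. I. Panyushev}, \textit{The Jacobian modules of a representation of a Lie algebra and geometry of commuting varieties}, Compositio Math. 94 (2) 181--199, 1994.

\bibitem{Paul} \textsc{D. Paul}, \textit{Asymptotics of sample eigenstructure for a large dimensional spiked covariance model}, Statist. Sinica 17 1617--1642, 2007.

\bibitem{PSV} \textsc{D. Plaumann, B. Sturmfels, C. Vinzant}, \textit{Computing linear matrix representations of Helton--Vinnikov curves}, in Mathematical Methods in Systems, Optimization, and Control, Birkh\"auser, 259--277, 2012; arXiv:1011.6057.

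\bibitem{Shi} \textsc{D. Shi}, \textit{Asymptotic joint distribution of extreme sample eigenvalues and eigenvectors in the spiked population model}, arXiv:1304.6113, 2013.

\bibitem{Vi} \textsc{V. Vinnikov}, \textit{Self-adjoint determinantal representations of real plane curves}, Math. Ann. 296 453--479, 1993.

\bibitem{WSY} \textsc{Q. Wang, Z. Su, J. Yao}, \textit{Joint CLT for several random sesquilinear forms with applications to large-dimensional spiked population models}, Electron. J. Probab. 19 (103) 1--28, 2014.

\bibitem{Wi} \textsc{K. Wirthm\"uller}, \textit{Singularities determined by their discriminant}, Math. Ann. 252 237--245, 1980.

\bibitem{ZZPZ} \textsc{Z. Zhang, S. Zheng, G. Pan, P.-S. Zhong}, \textit{Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices}, Ann. Statist. 50 (4) 2205--2230, 2022.

\end{thebibliography}
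\end{document}
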